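# Unconditional Lower Bounds for Convex Value Function Policies in High-Dimensional Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dual dynamic programming and its regularized variants make decisions by minimizing the current cost plus a convex function of the post-decision resource state. We prove unconditional limits on policies of this form. For every $\varepsilon>0$ there are $\delta>0$ and stagewise independent linear programs of arbitrarily large bit length $n$ on which such a policy earns at most an $\varepsilon$ fraction of the optimal profit, whenever its function is a convex quadratic plus the value of a linear program with at most $2^{n^\delta}$ inequalities. The function need not bound or resemble the true value function, and the history may select it from $2^{n^\delta}$ alternatives. Yet an optimal policy runs in polynomial time. For semidefinite representations we obtain the same loss up to size $n^{\delta\log n}$, and an inverse polynomial loss up to size $2^{n^\delta}$. The last bound also holds for lossless batteries on a single bus under Markov uncertainty. All our instances use a penalty coefficient of exponential magnitude and polynomial bit length.

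## 1 Introduction

Many methods for large multistage stochastic programs share one design. They build a convex approximation of the value function offline and then act greedily with respect to it. Stochastic Dual Dynamic Programming (SDDP) [22] uses a maximum of cuts. Other methods use separable functions, inner approximations, quadratic cuts, convex neural networks or sampled lookahead models.

Asamov and Powell [4] set out to make this design work for hundreds of resources over hundreds of periods. They added a quadratic regularization term, shared its incumbent among all histories, and kept one approximation for each of a few information states. Their experiments on grid-level storage converged quickly. This raises the question of whether some choice of regularization, incumbents, information states and functional form always gives a good policy of manageable size.

We show that the answer is no. Our contributions are as follows:

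*i)* We bound the quality of the *policy*, with no assumption that the approximation is valid, accurate or efficiently computed, and with no complexity hypothesis.

*ii)* For linear representations with a quadratic term, earning any fixed fraction of the optimal profit can require size $2^{n^\delta}$ or that many information states. For semidefinite representations we prove the two weaker bounds stated in the abstract (Theorem 7).

*iii)* The instances have simple optimal policies, so the obstruction lies in the form of the policy.

*iv)* With an inverse polynomial loss, the obstruction occurs for storage fleets that have no transmission network (Theorem 10).

These are worst-case results, and two restrictions matter. The approximation may depend on the past only through the resource state and a label with a limited number of values. Also, the instances enforce a requirement in every scenario by an exponentially large penalty. We discuss both in Section 6.

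## 2 Literature Review

Regularized SDDP was extended to nonlinear problems by Guigues, Lejeune and Tekaya [14]. Lan [18] and Zhang and Sun [26] gave iteration bounds that are exponential in the state dimension, and Zhang and Sun also proved lower bounds for their cut-based algorithms. Leclère [19] showed that in fixed dimension, randomly sampled forward passes need a number of iterations polynomial in the horizon. Barros and Guigues [5] obtained dimension-free bounds under strong convexity, with exponential dependence on the horizon. These results concern particular algorithms. A bound on the number of cuts says little about richer approximations: the $\ell_1$ norm has $2^n$ pieces but is described by $2n$ inequalities with auxiliary variables.

Hardness results, such as those of Dyer and Stougie [9] for stochastic programs and of Halman, Nannicini and Orlin [15] for storage, exclude efficient algorithms only under complexity hypotheses. They also do not separate one class of policies from another. Dong et al. [8] gave nonconvex control problems with simple dynamics whose value functions and policies have exponentially many pieces.

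Our main tool is the theory of extended formulations, begun by Yannakakis [25] and developed in [6, 7, 10, 11]. We rely on the rank bounds of Kothari, Meka and Raghavendra [17] and of Lee, Raghavendra and Steurer [20]. The closest earlier application we know is that of Hertrich and Loho [16], who bound the size of input convex networks representing the support function of a polytope.

In that literature the set or function to be represented is prescribed. Here only the decisions are judged, and each approximation may be responsible for an exponentially small share of the histories. We bridge this gap with two classical ideas: optimal choices constrain the function being optimized, as in revealed preference theory [1], and small subsets of product spaces have large neighborhoods [2, 21].

## 3 Problem Formulation

We use the notation of [4]. At time $t=0,\dots,T$ we observe the state $S_t$ and choose $x_t$ in
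$$\mathcal X_t(S_t)=\{x_t\ge 0:\ B_{t-1}x_{t-1}+A_tx_t=b_t\},$$
at cost $C(S_t,x_t)=\langle c_t,x_t\rangle$. The post-decision resource state is $R^x_t=B_tx_t$. The *profit* of a policy is the negative of its expected total cost. We write inequalities freely, leaving slack variables implicit.

**Definition 1.** A convex set has a *linear lift of size $s$* if it is an affine image of a set defined by linear equations and at most $s$ linear inequalities. It has a *semidefinite lift of size $s$* if it is an affine image of a set defined by linear equations and one linear matrix inequality of order at most $s$. The coefficients are arbitrary reals.

**Definition 2.** A convex function $\overline V:\mathbb R^\nu\to\mathbb R\cup\{+\infty\}$ has *linear size $s$* if it is the sum of a convex quadratic and a function whose epigraph has a linear lift of size $s$. It has *semidefinite size $s$* if its epigraph has a semidefinite lift of size $s$.

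By Schur complements, linear size $s$ implies semidefinite size $s+\nu+1$.

**Definition 3.** A policy is *linearly $(s,J)$-greedy at time $t$* if there are functions $\overline V(\cdot,1),\dots,\overline V(\cdot,J)$ of linear size $s$, and a label $I\in\{1,\dots,J\}$ depending arbitrarily on the history, such that
$$x_t\in\arg\min_{x\in\mathcal X_t(S_t)}\big\{C(S_t,x)+\overline V(B_tx,I)\big\}$$
and the minimum is finite. We define *semidefinitely $(s,J)$-greedy* policies in the same way.

Ties may be broken in any manner, and decisions at other times are unrestricted. The policy and its functions may also depend on randomness that is independent of the exogenous process. By conditioning on it, we need only treat deterministic policies.

**Remark 1.** A maximum of $k$ cuts plus a regularization term
$$\tfrac{\varrho}{2}\langle R-\overline R,Q(R-\overline R)\rangle,\qquad \varrho\ge0,\quad Q\succeq0,$$
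has linear size $k$. Multicut models, separable piecewise linear functions, polyhedral inner approximations, input convex ReLU networks [3] and lookahead linear programs on scenario trees all have linear size polynomial in their descriptions. The label can record a Markov state, the choice of an incumbent, or both.

## 4 Extended Formulations

The nonnegative rank $\operatorname{rk}_+F$ of a matrix $F$ is the least $s$ such that $F_{ij}=\langle u_i,v_j\rangle$ for vectors $u_i,v_j\in\mathbb R^s_+$. The rank $\operatorname{rk}_{\rm psd}F$ is defined likewise, using positive semidefinite matrices of order $s$.

Expectations over $\{0,1\}^m$ are uniform. A *pseudo-density of degree $d$* is a function $\psi:\{0,1\}^m\to\mathbb R$ with $\mathbb E\psi=1$ and $\mathbb E[\psi p^2]\ge0$ for all polynomials $p$ of degree at most $d/2$. We use five published facts.

**(F1)** [25, 6, 11] Suppose a set with a linear lift of size $s$ contains points $z_j$ and satisfies inequalities $\langle g_i,\cdot\rangle\le\gamma$. Then the matrix $(\gamma-\langle g_i,z_j\rangle)$ has nonnegative rank at most $s+1$. The same holds for semidefinite lifts and $\operatorname{rk}_{\rm psd}$.

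**(F2)** [17, Theorem 1.10] There are constants $c_0,C_0>0$ with the following property. Let $f\ge0$ on $\{0,1\}^m$ have mean one, and suppose $f+1/m$ is not a sum of nonnegative functions of at most $d$ variables each. If $b\ge C_0\log m$, the matrix
$$f\big(\chi(x_1,y_1),\dots,\chi(x_m,y_m)\big),\qquad x,y\in(\{0,1\}^b)^m,$$
has nonnegative rank at least $2^{c_0b(d-8\deg f)}$. Here $\chi$ is a fixed Boolean variant of the inner product.

**(F3)** [20, Theorem 3.8, weakened] There is an integer $C_1$ with the following property. Let $f:\{0,1\}^m\to[0,1]$, let $\psi$ be a pseudo-density of degree $d\le m$, and let $B\ge m\ge2$ satisfy
$$\mathbb E[\psi f]<-1/B,\qquad \mathbb Ef\ge1/B,\qquad \|\psi\|_\infty\le B.$$
For $q\ge2m$, the matrix $f(x_S)$, indexed by $m$-subsets $S$ of $q$ coordinates and by $x\in\{0,1\}^q$, has psd rank at least
$$B^{-C_1}\Big(\frac{q}{B^{C_1}\log q}\Big)^{d/4}.$$

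**(F4)** [12, 23] For all large $m$ there is a system of $O(m)$ parity equations, each in three of $m$ bits, of which no assignment satisfies more than two thirds. It admits a pseudo-density of even degree $d=\Omega(m)$, $d\le m$, with $\mathbb E[\psi\,\mathbf 1\{\text{the equation fails}\}]=0$ for every equation.

**(F5)** [13; 20, Theorem 5.3] For odd $m\ge3$ there is a pseudo-density of degree $m$ with $\mathbb E[\psi\,(\sum_ix_i-m/2)^2]=0$ and $\|\psi\|_\infty\le m^{3/2}$.

A *constraint system* consists of Boolean predicates $P_1,\dots,P_M$, each reading at most $\kappa$ of $m$ bits. Let $\operatorname{val}(x)$ be the fraction satisfied by $x$, and let $h=\max\operatorname{val}$. After complementing some bits we may assume $\operatorname{val}(0)=h$.

Fix $\gamma\in(h,1]$ and a power of two $q$. For a table $X\in\{0,1\}^{m\times q}$ and pointers $p\in\mathbb Z_q^m$, write $X[p]=(X_{i,p_i})_{i\le m}$. Define the matrix
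$$F(p,X)=\gamma-\operatorname{val}(X[p]).$$

**Lemma 4.** Fix $h_0\in(0,1/4]$. For all large odd $m$, each of the following is attained by a system with $\kappa=O(1)$ and $M=m^{O(1)}$. The constants may depend on $h_0$.

- (a) $h\le h_0$, $\gamma=1/2$, $q=m^{O(1)}$ and $\operatorname{rk}_+F\ge2^m$.
- (b) $h\le h_0$, $\gamma=1/2$, $q=2^{\Theta(m)}$ and $\operatorname{rk}_{\rm psd}F\ge2^{\Omega(m^2)}$.
- (c) $\gamma-h\ge1/(4m^2)$, $q=m^{O(1)}$ and $\operatorname{rk}_{\rm psd}F\ge2^m$.

*Proof.* Put $f=\gamma-\operatorname{val}$. The matrix in (F2) is obtained from $F$, up to scaling, by selecting the tables $X_{i,x}=\chi(x,y_i)$. The matrix in (F3) is obtained by selecting tables with equal rows and increasing pointers.

For (a) and (b), choose $k$ with $(2/3)^k\le h_0$. Take as predicates the conjunctions of all $k$-tuples of equations from (F4). Then $h\le h_0$.

Let $e$ be the failure indicator of an equation. Since $\mathbb E[\psi e^2]=0$, Cauchy–Schwarz gives $\mathbb E[\psi ep]=0$ whenever $\deg p\le d/2$. The failure indicator of a conjunction is a sum of such products $ep$. Hence $\mathbb E[\psi\operatorname{val}]=1$ and $\mathbb E[\psi f]=-1/2$.

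A nonnegative function of $d/2$ bits is the square of a polynomial of degree at most $d/2$. So $f/\mathbb Ef+1/m$, which pairs negatively with $\psi$, is not a sum of such functions. Now (F2), with $b=\lceil C_0\log m\rceil$ and $q=2^b$, gives (a).

For (b), delete the Fourier terms of $\psi$ of degree above $d$. Each remaining character is a product of two characters of degree at most $d/2$, so its coefficient has modulus at most one by Cauchy–Schwarz. Thus $\|\psi\|_\infty\le2^m$. Apply (F3) with $B=2^m$ and $q=B^{C_1+2}$.

For (c), take the $M=\binom m2$ predicates $x_i\ne x_j$, and let $\gamma=(m^2/4-1/8)/M$. Before any bits are complemented,
$$f(x)=\frac{(\sum_ix_i-m/2)^2-1/8}{M}.$$
Hence $\gamma-h=1/(8M)$, and (F5) gives $\mathbb E[\psi f]=-1/(8M)$. Apply (F3) with $B=4m^2$ and a power of two $q\in[B^{C_1+2},2B^{C_1+2}]$. ∎

## 5 Greedy Decisions

In this section we show that a small approximation can produce good decisions for only a tiny share of a certain family of objectives. Fix a constraint system, the parameters $\gamma$ and $q$, and a rational $\lambda\in(0,1/2]$. Put
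$$\beta=m(q+\log_2q),\qquad r=\lceil2\beta/\lambda^2\rceil,\qquad\mu=(h+7\lambda)/\gamma .$$
Below, $\operatorname{rk}F$ means $\operatorname{rk}_+F$ in statements about linear size, and $\operatorname{rk}_{\rm psd}F$ in statements about semidefinite size.

### 5.1 Signals and objectives

A *signal* is a pair $a=(p,X)$. The set $\mathcal G$ of signals has $2^\beta$ elements.

A *coordinate* is a triple $e=(c,\sigma,v)$. Here $c$ indexes a predicate, while $\sigma$ and $v$ assign a position $\sigma_i\in\mathbb Z_q$ and a bit $v_i$ to each variable $i$ read by $P_c$. There are $D\le M(2q)^\kappa$ coordinates. With $i$ ranging over the variables of $P_c$, define
$$z_a(e)=\mathbf 1\{X_{i,\sigma_i}=v_i\ \text{for all } i\},$$
$$g_a(e)=\tfrac1M\,\mathbf 1\{\sigma_i=p_i\ \text{for all } i\}\;P_c\big((v_i\oplus X_{i,p_i})_i\big).$$
For $a'=(p',X')$ we have
$$\langle g_a,z_{a'}\rangle=\operatorname{val}(X[p]\oplus X'[p])\le h,\qquad\langle g_a,z_a\rangle=h.\tag{1}$$
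In particular, $F$ is a submatrix of $(\gamma-\langle g_a,z_{a'}\rangle)$.

These vectors have many symmetries. For $\tau=(\pi,Z)\in\mathcal G$, let $\tau a=(p+\pi,\widetilde X)$, where $\widetilde X_{i,k+\pi_i}=X_{i,k}\oplus Z_{i,k}$. Also let
$$\tau e=\big(c,\ (\sigma_i+\pi_i)_i,\ (v_i\oplus Z_{i,\sigma_i})_i\big).$$
The map $e\mapsto\tau e$ permutes the coordinates. For fixed $a$, the map $\tau\mapsto\tau a$ is a bijection of $\mathcal G$. Substitution gives
$$z_{\tau a}(\tau e)=z_a(e),\qquad g_{\tau a}(\tau e)=g_a(e).\tag{2}$$

We work with $r$ signals at once. Let $Y$ be the polytope of $y=(y_1,\dots,y_r)\in(\mathbb R_+^D)^r$ with $\sum_vy_j(c,\sigma,v)\le1$ for all $j,c,\sigma$. For $\mathbf a\in\mathcal G^r$, put $z_{\mathbf a}=(z_{a_1},\dots,z_{a_r})\in Y$ and
$$G_{\mathbf a}(y)=\frac1r\sum_{j=1}^r\langle g_{a_j},y_j\rangle,\qquad
\Theta_{\mathbf a}(y)=\frac1r\sum_{j=1}^r\min\{y_j(e):z_{a_j}(e)=1\}.$$
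On $Y$, every term of both sums lies in $[0,1]$. The *density* of a subset of $\mathcal G^r$ is its uniform probability.

### 5.2 From a few signals to all signals

**Lemma 5.** Let $K\subseteq Y$ have a lift of size $s$, and let $\mathcal A\subseteq\mathcal G^r$ have density at least $\exp(-\beta)$. Suppose that for every $\mathbf a\in\mathcal A$, we have $G_{\mathbf a}\le h+5\lambda$ throughout $K$ and $\Theta_{\mathbf a}\ge\mu$ at some point of $K$. Then $\operatorname{rk}F\le s+D+1$.

*Proof.* Let $\Delta(\mathbf a)$ be the least number of signals that must be changed to bring $\mathbf a$ into $\mathcal A$. By the bounded differences inequality [21], each of the events $\Delta-\mathbb E\Delta\ge u$ and $\Delta-\mathbb E\Delta\le-u$ has probability at most $\exp(-2u^2/r)$.

Since $\Delta=0$ on $\mathcal A$, the lower tail gives $\mathbb E\Delta\le\sqrt{\beta r/2}\le\lambda r/2$. The upper tail then shows that $\mathcal A^+=\{\Delta\le\lambda r\}$ has density at least $1-\exp(-\beta)$. For every $\mathbf a\in\mathcal A^+$,
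$$G_{\mathbf a}\le h+6\lambda\ \text{ throughout }K,\qquad\Theta_{\mathbf a}\ge\mu-\lambda\ \text{ at some point of }K.\tag{3}$$

Choose $\tau_1,\dots,\tau_r\in\mathcal G$ independently and uniformly. For each $b\in\mathcal G$, the tuple $\boldsymbol\tau b=(\tau_1b,\dots,\tau_rb)$ is uniform on $\mathcal G^r$. Since $2^\beta\exp(-\beta)<1$, some choice has $\boldsymbol\tau b\in\mathcal A^+$ for all $b$ simultaneously. Fix this choice, and define
$$(Ly)(e)=\frac1r\sum_{j=1}^ry_j(\tau_je).$$
By (2), every $y\in Y$ satisfies
$$\langle g_b,Ly\rangle=G_{\boldsymbol\tau b}(y),\qquad Ly\ge\Theta_{\boldsymbol\tau b}(y)\,z_b .$$

The set
$$K'=\{w\in\mathbb R^D:\ (\mu-\lambda)w\le Ly\ \text{for some }y\in K\}$$
has a lift of size $s+D$. By (3) it contains every $z_b$. Since $g_b\ge0$, every $w\in K'$ satisfies
$$\langle g_b,w\rangle\le\frac{h+6\lambda}{\mu-\lambda}\le\gamma .$$
The claim follows from (F1). ∎

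### 5.3 From decisions to a convex set

**Lemma 6.** Let $\mathcal X\subseteq\mathbb R^\nu$ have a linear lift of size $s_0$, and let $y(\cdot)$ be a linear map that takes $\mathcal X$ into $Y$. Let $\overline V$ have size $s$, where
$$s+s_0+5\nu^2/\lambda+D+1<\operatorname{rk}F.\tag{4}$$
Let $\mathcal A\subseteq\mathcal G^r$. Suppose that for each $\mathbf a\in\mathcal A$ there are a function $\varphi_{\mathbf a}$ and a point $x_{\mathbf a}\in\mathcal X$ such that:

1. $\varphi_{\mathbf a}(x)-G_{\mathbf a}(y(x))$ varies by at most $2\lambda$ over $\mathcal X$;
2. $x_{\mathbf a}$ maximizes $\varphi_{\mathbf a}-\overline V$ over $\mathcal X$, with a finite value;
3. $G_{\mathbf a}(y(x_{\mathbf a}))\le h+\lambda$ and $\Theta_{\mathbf a}(y(x_{\mathbf a}))\ge\mu$.

Then $\mathcal A$ has density at most $3\exp(-\beta)/\lambda$.

*Proof.* Each $\varphi_{\mathbf a}$ varies by at most $1+2\lambda\le2$. Condition 2 therefore gives
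$$\overline V(x)\ge\overline V(x_{\mathbf a})-2\qquad(x\in\mathcal X,\ \mathbf a\in\mathcal A).\tag{5}$$
So the values $\overline V(x_{\mathbf a})$ lie in an interval of length 2. If the conclusion fails, there are a number $v_0$ and a set $\mathcal A'\subseteq\mathcal A$ of density at least $\exp(-\beta)$ on which $\overline V(x_{\mathbf a})\in[v_0,v_0+\lambda]$.

We next find $\widetilde V\ge\overline V$ whose epigraph has a lift of size $s+5\nu^2/\lambda$, and which exceeds $\overline V$ by at most $\lambda$ at every $x_{\mathbf a}$. In the semidefinite case, take $\widetilde V=\overline V$.

In the linear case we must remove the quadratic term, whose coefficients can be arbitrarily large. Let $\mathcal Q$ be its homogeneous part, and fix $\mathbf b\in\mathcal A'$. Convexity gives
$$\overline V\Big(\frac{x_{\mathbf a}+x_{\mathbf b}}2\Big)\le\frac{\overline V(x_{\mathbf a})+\overline V(x_{\mathbf b})}2-\frac14\mathcal Q(x_{\mathbf a}-x_{\mathbf b}).$$
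Together with (5), this yields $\mathcal Q(x_{\mathbf a}-x_{\mathbf b})\le8$. Write the quadratic term as an affine function plus $\sum_{k\le\nu}l_k(x-x_{\mathbf b})^2$, with linear forms $l_k$. Then $|l_k(x_{\mathbf a}-x_{\mathbf b})|\le3$.

Replace each square by its piecewise linear interpolant on $[-3,3]$ with $\lceil3\nu/\lambda\rceil$ equal pieces, extended by $+\infty$. This majorizes the square and exceeds it by at most $\lambda/\nu$ on $[-3,3]$. At most $5\nu^2/\lambda$ inequalities are added, so the resulting function $\widetilde V$ is as required.

Now let
$$K=\{y(x):\ x\in\mathcal X,\ \widetilde V(x)\le v_0+2\lambda\}.$$
For $\mathbf a\in\mathcal A'$, this set contains $y(x_{\mathbf a})$. For any $x$ in its definition, condition 2 gives $\varphi_{\mathbf a}(x)\le\varphi_{\mathbf a}(x_{\mathbf a})+2\lambda$. Conditions 1 and 3 then give $G_{\mathbf a}(y(x))\le h+5\lambda$. Lemma 5 applies to $K$ and $\mathcal A'$, contradicting (4). ∎

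## 6 Stagewise Independent Uncertainty

Let $\ell=r\beta$, and identify $\mathcal G^r$ with $\{0,1\}^\ell$. Consider the following program.

1. In periods $1,\dots,\ell$, the bits of $\mathbf a$ arrive as independent fair coins and are stored in the resource state.
2. In period $t^*=\ell+1$, we choose $y\in Y$ and earn $G_{\mathbf a}(y)+\lambda\Theta_{\mathbf a}(y)$. The post-decision resource state is $y$.
3. In the next period, we buy a reserve $w\in[0,1]$ at cost $2w$.
4. In the next $\ell$ periods, the bits of an independent uniform $\mathbf b\in\mathcal G^r$ arrive and are stored along with $(y,w)$.
5. In the last period, we pay $2^{\ell+1}(G_{\mathbf b}(y)-h-w)_+$.

To see that each period is a linear program, we use the standard encoding of Boolean circuits with variables in $[0,1]$. A negation is the equation $v=1-v'$. A conjunction is the system
$$v\le v',\qquad v\le v'',\qquad v\ge v'+v''-1.$$
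On binary inputs these constraints determine every gate. The bits $z_{a_j}(e)$, $Mg_{a_j}(e)$ and $Mg_{b_j}(e)$ have small circuits, so they are available as variables.

In period $t^*$, introduce variables $u_{je},\theta_j\in[0,1]$ with
$$u_{je}\le y_j(e),\qquad u_{je}\le Mg_{a_j}(e),\qquad\theta_j\le y_j(e)+1-z_{a_j}(e).$$
The maximum of $\frac1{Mr}\sum u_{je}+\frac\lambda r\sum\theta_j$ is the stated revenue. In the last period, introduce $u'_{je}\in[0,1]$ with
$$u'_{je}\ge y_j(e)+Mg_{b_j}(e)-1.\tag{6}$$
The minimum of $\frac1{Mr}\sum u'_{je}$ is $G_{\mathbf b}(y)$, and one more variable in $[0,1]$ represents the positive part. For fixed $\kappa$, the program has size polynomial in $m,M,q$ and $1/\lambda$.

**Theorem 7.** For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that each of (a)–(c) below holds on some infinite family of multistage stochastic linear programs. Here $n$ is the bit length of an instance. In all three families:

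- only the right-hand sides are random, and they are stagewise independent with at most two outcomes per period;
- the feasible sets are bounded and recourse is relatively complete;
- the optimal profit $\mathrm{OPT}$ is positive and is attained by a policy that runs in polynomial time.

There is a period $t^*$ such that:

(a) Every policy that is linearly $(2^{n^\delta},2^{n^\delta})$-greedy at $t^*$ earns at most $\varepsilon\,\mathrm{OPT}$.

(b) Every policy that is semidefinitely $(n^{\delta\log n},2^{n^\delta})$-greedy at $t^*$ earns at most $\varepsilon\,\mathrm{OPT}$.

(c) Every policy that is semidefinitely $(2^{n^\delta},2^{n^\delta})$-greedy at $t^*$ earns at most $(1-1/n)\,\mathrm{OPT}$.

*Proof.* We use the program above. Given $y$ and $w$, the expected cost after $t^*$ is
$$2w+2\sum_{\mathbf b}(G_{\mathbf b}(y)-h-w)_+ .$$
Minimizing over $w$ gives the post-decision value function
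$$V^*_{t^*}(y)=2\max_{\mathbf b}\,(G_{\mathbf b}(y)-h)_+ .$$
Keeping only the term $\mathbf b=\mathbf a$, we find that the conditional profit of any policy, given $\mathbf a$, is at most
$$h+\lambda\Theta_{\mathbf a}(y)-|G_{\mathbf a}(y)-h|\ \le\ h+\lambda.\tag{7}$$
By (1), the choice $y=z_{\mathbf a}$, $w=0$ earns $h+\lambda$. This policy is optimal and runs in polynomial time.

Now take an $(s,J)$-greedy policy, and let $y_{\mathbf a}$ be its decision at $t^*$. Call $\mathbf a$ *successful* if $G_{\mathbf a}(y_{\mathbf a})\le h+\lambda$ and $\Theta_{\mathbf a}(y_{\mathbf a})\ge\mu$. For each label, apply Lemma 6 to the successful tuples with that label, taking $\mathcal X=Y$ and $\varphi_{\mathbf a}=G_{\mathbf a}+\lambda\Theta_{\mathbf a}$. Provided (4) holds, the probability of success is at most
$$\eta=3J\exp(-\beta)/\lambda .$$
By (7), an unsuccessful tuple yields at most $h+\lambda\mu$. The profit is therefore at most
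$$h+\lambda\mu+\lambda\eta.\tag{8}$$

For (a) and (b), set $\lambda=1/\lceil20/\varepsilon\rceil$ and use the corresponding part of Lemma 4 with $h_0=\lambda^2$. For (c), use Lemma 4(c) and set $\lambda=(\gamma-h)/14$.

In cases (a) and (c), both $n$ and the terms added to $s$ in (4) are $m^{O(1)}$. In case (b) they are $2^{O(m)}$. Thus, for small enough $\delta$ and large $m$, inequality (4) holds and $J\le2^\beta$. The latter implies $\eta\le\lambda$ for large $m$.

In cases (a) and (b), $\mu=2(h+7\lambda)\le16\lambda$. So (8) is at most $18\lambda^2\le\varepsilon\,\mathrm{OPT}$.

In case (c), $\mu=1-7\lambda/\gamma\le1-7\lambda$. So (8) is at most $\mathrm{OPT}-6\lambda^2$. Since $\mathrm{OPT}\le1$ and $n\ge r\ge\lambda^{-2}$, the claim follows. ∎

**Corollary 8.** On the instances of Theorem 7(a), SDDP and the regularized method of [4] earn at most $\varepsilon\,\mathrm{OPT}$ at every iteration $k\le2^{n^\delta}$. This holds for all penalty coefficients, scaling matrices and shared incumbents, whether or not the regularization term is kept in the policy. It still holds if the history selects among $2^{n^\delta}$ incumbents.

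*Proof.* Condition on the earlier iterations. The policy then uses at most $k$ cuts and one convex quadratic for each incumbent. ∎

**Remark 2.** The loss occurs in a period where $V^*_{t^*}$ takes values in $[0,2]$ and is 2-Lipschitz in the $\ell_1$ norm. It occurs even if all other decisions are optimal. The coefficient $2^{\ell+1}$ serves only to provide relatively complete recourse. If we instead impose $G_{\mathbf b}(y)\le h+w$ as a constraint, the same proof applies and all coefficients are polynomially bounded.

**Remark 3.** Some limit on access to the history is necessary. If $\overline V$ could read all of $\mathbf a$, it could impose $y=z_{\mathbf a}$ through a small system of gate constraints. Yet $\mathbf a$ has no effect on any cost, constraint or probability after $t^*$. Reducing the history to the post-decision state loses nothing in exact dynamic programming, but here it makes every good convex approximation superpolynomially larger.

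## 7 Energy Storage with Markov Uncertainty

The programs of Section 6 have specially designed constraint matrices. We now show that the phenomenon persists when the constraints only describe batteries.

Consider $n$ lossless batteries on one bus. Battery $i$ has level $R_i\in[-H_i,H_i]$, measured from half charge, where $H_i=2(n+i)$. All levels start at zero. In period $t$, the level of battery $i$ changes by $u_{it}\in[-1,1]$.

The state of a time-dependent Markov chain specifies a closed interval $\mathcal U_t$, which contains the total charging rates that wind and committed generation can accommodate. The stage cost is
$$\sum_i|u_{it}|+\Lambda\operatorname{dist}\Big(\sum_iu_{it},\ \mathcal U_t\Big).\tag{9}$$
We call the first term the *wear* and the distance the *violation*. A period is *free* if $\mathcal U_t=\mathbb R$. The resource state is $R$.

### 7.1 Testing a subset of the fleet

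The system only ever asks for a total amount of power. Nevertheless, a sequence of such requests can examine any chosen subset of the batteries.

**Lemma 9.** For every $\mathcal S\subseteq\{1,\dots,n\}$ and $\rho\in\mathbb R$, there is a sequence of $O(n^2)$ intervals with two properties. If it can be met without violation from levels $R$, then $\sum_{i\in\mathcal S}R_i\ge\rho$. Conversely, it can be met whenever this inequality holds and $R\in[-1,1]^n$.

*Proof.* The first period requires a net output of at least $n-|\mathcal S|+\rho$. Then, for each $j\in\mathcal S$ in increasing order, there is a round consisting of:

- $H_j$ free periods;
- $2H_j$ periods, the $k$th of which requires an output of at least $\#\{i:2H_i\ge k\}$;
- another $H_j$ free periods.

The total required output is
$$n-|\mathcal S|+\rho+\sum_{j\in\mathcal S}\sum_i2\min(H_i,H_j).$$

For necessity, we bound each battery's net output over the constrained periods. In round $j$, battery $i$ supplies at most $2\min(H_i,H_j)$. A battery outside $\mathcal S$ supplies at most one unit in the first period.

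For $i\in\mathcal S$, we treat together all constrained periods from the first period through round $i$. Its output in these periods is at most $R_i+H_i$ plus the number of intervening free periods. This bound equals
$$R_i+\sum_{j\in\mathcal S,\ j\le i}2H_j .$$
Adding the bounds for later rounds and summing over batteries gives $\sum_{i\in\mathcal S}R_i\ge\rho$.

For sufficiency, use the first period to move the batteries in $\mathcal S$ to zero and to discharge each other battery by one unit. Afterwards, charge as fast as possible in free periods and discharge as fast as possible in the others.

In round $j$, each battery $i\ge j$ moves at full rate throughout and returns to its starting level. This is because battery $j$ starts at zero, while a battery $i>j$ starts in $[-2,0]$ and has $H_i\ge H_j+2$. A battery $i<j$ starts at level at least $-2$, so it fills during the first $H_j$ periods. It then discharges for $2H_i$ periods and ends the round at a nonnegative level. Every requirement is met. ∎

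We call this sequence a *test*. Reversing all signs gives a test for $\sum_{i\in\mathcal S}R_i\le\rho$.

### 7.2 The lower bound

**Theorem 10.** There is $\delta>0$ such that for infinitely many $n$, some instance of (9) has the following properties.

1. The horizon $T$, the number of Markov states and the bit length of all data, including $\Lambda$, are polynomial in $n$.
2. The optimal expected cost $C^*$ is at most $nT$, and a polynomial-time policy has cost at most $C^*+1/25$.
3. For one period $t^*$, every policy that is semidefinitely $(2^{n^\delta},2^{n^\delta})$-greedy at $t^*$ has cost at least $C^*+1$.

*Proof.* Use Lemma 4(c) with $\lambda=(\gamma-h)/14$, so that $\mu\le1-7\lambda$. Put
$$\xi=1/100,\qquad N=\lceil D/\lambda\rceil,\qquad W=2NMr.$$

*The chain.* The chain follows a *main line*. At specified times it can branch, with small positive probability, into any of polynomially many tests. After a test, or after the end of the main line, all remaining periods are free. A policy without violations must therefore satisfy every inequality that might be tested.

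We give each branch the same inverse polynomial transition probability. We choose it so that the total probability $p_0$ of leaving the main line is at most $\xi/(nT)$.

*Registers.* Group the batteries in pairs, called registers. A register *holds* $v\in[0,1]$ if its levels are $(v/2,(1-v)/2)$. An unwritten register has levels $(0,0)$.

To write a register, use two periods with prescribed totals $-(n-\frac12)$ and $n$, and then test that the levels of this register sum to at least $\frac12$. Without violations, the net changes over the two periods are nonnegative and sum to $\frac12$. Hence only this register changes, and it can be given any content in $[0,1]$. The wear in each of the two periods equals the modulus of the prescribed total.

Any inequality on register contents with coefficients in $\{0,\pm1\}$ can be tested: use a register's first battery for a coefficient $+1$ and its second battery for $-1$. We can therefore enforce constants, copies and gates.

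We can also record a fair coin. The chain reveals it at the start of a write, remembers it for two periods, and may then test $v\ge1$ or $v\le0$ accordingly. The number of branches does not depend on the coin, so the coins remain uniform conditional on staying on the main line.

*The main line* has three parts.

1. Record the bits of $\mathbf a$, and evaluate the circuits for $z_{\mathbf a}$ and the $Mg_{a_j}$. For each $(j,e)$, write a block of $2N+1$ registers. One holds $z_{a_j}(e)$, another $N$ hold $1$, and the last $N$ hold $Mg_{a_j}(e)$. Denote the resulting levels by $\zeta_{\mathbf a}$.
2. Period $t^*$ is free. After it, test that the levels equal $\iota(y)$ for some $y\in Y$. In the configuration $\iota(y)$, all registers of block $(j,e)$ hold $y_j(e)$, the other written registers hold $0$, and the unwritten batteries are at zero. Polynomially many tests suffice, including two-sided tests of each register's total.
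3. Record the bits of $\mathbf b$ and evaluate their circuits. Write variables $u'_{je}$ subject to (6), and test $\sum u'_{je}\le Mrh$. This part can be completed without violation exactly when $G_{\mathbf b}(y)\le h$.

The numbers of batteries, periods and Markov states are polynomial in $m$, and $n\ge m$.

For $g\in\{0,1\}$ and $v\in[0,1]$ we have $|v-1|+|v-g|=1+g-2gv$. Summing over the blocks gives
$$\|\iota(y)-\zeta_{\mathbf a}\|_1=\mathrm{const}_{\mathbf a}-W\,G_{\mathbf a}(y)+\|y-z_{\mathbf a}\|_1.\tag{10}$$
The *reference policy* moves to $\iota(z_{\mathbf a})$ at time $t^*$, performs the writes, and meets tests as in Lemma 9. By (1) it has no violations. It runs in polynomial time, and its cost $C^{\rm ref}$ is at most $nT$.

*Small violations.* Consider any policy of cost at most $nT+1$. Every scenario has probability at least $2^{-\mathrm{poly}(n)}$. The total violation in any scenario is thus at most $2^{\mathrm{poly}(n)}/\Lambda$.

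Fix $\mathbf a$, and take the subtree formed by the main line with $\mathbf b=\mathbf a$ and all tests branching from it. This subtree has polynomially many nodes. Its violation-free decisions form a nonempty polyhedron whose constraint matrix has entries in $\{0,\pm1\}$.

For such a polyhedron in $k$ variables, a point that violates each constraint by at most $\eta$ is within $k\cdot k!\,\eta$ of the polyhedron in the maximum norm. This is the Hoffman bound [24, Theorem 10.5]. We can therefore fix $\Lambda=2^{\mathrm{poly}(n)}$, independently of the policy, so that:

- the total violation in every scenario is at most $\xi$;
- on each such subtree, the policy's decisions are within $\ell_1$ distance $\xi$ of violation-free decisions.

Let $R^-_{\mathbf a}$ and $R^+_{\mathbf a}$ be the policy's levels before and after period $t^*$. It follows that some $y_{\mathbf a}\in Y$ satisfies
$$\|R^-_{\mathbf a}-\zeta_{\mathbf a}\|_1\le\xi,\qquad\|R^+_{\mathbf a}-\iota(y_{\mathbf a})\|_1\le\xi,\qquad G_{\mathbf a}(y_{\mathbf a})\le h.\tag{11}$$

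Along the main line, the policy's wear in the writing periods is at least that of the reference policy minus $\xi$. By (10) and (11), its wear at $t^*$ exceeds that of the reference policy by at least $\|y_{\mathbf a}-z_{\mathbf a}\|_1-2\xi$. Scenarios that leave the main line contribute at most $p_0nT\le\xi$ to $C^{\rm ref}$. The policy's cost is therefore at least
$$C^{\rm ref}+\tfrac12\,\mathbb E\|y_{\mathbf a}-z_{\mathbf a}\|_1-4\xi.\tag{12}$$
Applied to an optimal policy, this proves property 2.

*Greedy policies.* A policy of cost above $nT+1$ already satisfies the conclusion of property 3. So take a greedy policy for which (11) holds, and define
$$\mathcal X=\{(R,y):\ y\in Y,\ \|R-\iota(y)\|_1\le\xi\},\qquad\varphi_{\mathbf a}(R,y)=-\|R-R^-_{\mathbf a}\|_1/W.$$
All level vectors here lie in $[-\xi,\frac12+\xi]^n$, so each is reachable from $R^-_{\mathbf a}$ in one period. Period $t^*$ is free, so its only cost is wear. Consequently $(R^+_{\mathbf a},y_{\mathbf a})$ maximizes $\varphi_{\mathbf a}-\overline V(\cdot,I)/W$ over $\mathcal X$.

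By (10), $\varphi_{\mathbf a}-G_{\mathbf a}$ varies over $\mathcal X$ by at most $(Dr+4\xi)/W\le2\lambda$. The set $\mathcal X$ has a linear lift of polynomial size. For small $\delta$ and large $m$, Lemma 6 therefore applies to each label. Summing over labels shows that $\Theta_{\mathbf a}(y_{\mathbf a})<\mu$ with probability at least $1/2$. In that event,
$$\|y_{\mathbf a}-z_{\mathbf a}\|_1\ge r\big(1-\Theta_{\mathbf a}(y_{\mathbf a})\big)\ge7\lambda r\ge7 .$$
By (12), the cost is at least $C^*+\frac74-4\xi>C^*+1$. ∎

## 8 Conclusion

Regularization can speed up the search for a good value function approximation. We have shown that on some multistage stochastic linear programs no small convex approximation yields a good policy, although a simple policy is optimal. This holds for linear and semidefinite representations, within the size and loss bounds of Theorem 7, and it withstands a superpolynomial number of incumbents or information states. With an inverse polynomial loss, it holds for batteries on a single bus.

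Our proofs leave several questions open. We do not know whether unconditional bounds hold when recourse is relatively complete and all costs and decisions are polynomially bounded. We also do not know whether Theorem 7(b) extends to size $2^{n^\delta}$. Finally, Remark 3 suggests studying methods that deliberately retain history which exact dynamic programming would discard.
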